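\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\usepackage{algorithm,algorithmic}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\numberwithin{equation}{section}

\def\mR{\mathbb{R}}
\def\mS{\mathcal{S}}
\def\mL{\mathcal{L}}
\def\mC{\mathcal{C}}
\def\mG{\mathcal{G}}
\def\mE{\mathcal{E}}
\def\mK{\mathcal{K}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\KL{\operatorname{KL}}
\def\tr{\operatorname{tr}}
\def\err{\operatorname{err}}
\def\Din{D_{\mathrm{in}}}
\def\Dout{D_{\mathrm{out}}}
\def\ridge{\wh\theta_{\mathrm{ridge}}}

\begin{document}

\begin{center}
{\bf\Large What to Keep in the Buffer:\\[3pt]
Exact Limits for Gaussian Linear Regression\\[3pt]
with Overlapping Buffers}\\
\bigskip
Claude. Autonomous unpublished manuscript
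\end{center}

\begin{abstract}
Buffered training loads part of a dataset into memory and computes on it repeatedly. We determine how accurate such training can be and which data it should load. The setting is linear regression with isotropic Gaussian predictors, coefficients and noise, a sample size proportional to the dimension $p\to\infty$, and a bounded number of passes. An algorithm may compute without limit on the raw observations that it holds, and may remember a further $p^{o(1)}$ bits per parameter. Its buffers may overlap in any way, as they do under reshuffling or caching. They may also be chosen from the data, provided that the number of responses or the size of a disk page diverges. For every such schedule we find the exact optimal error and an algorithm that attains it. We then optimize the schedule for a system with a hard drive, a RAM and a GPU. It is optimal to keep a fixed part of the data in memory, replay that part, and stream the rest. If a buffer holding a fraction $f$ of the data is fully available for computation, reaching mean squared distance $\epsilon$ from the global ridge estimator takes $(1-f)^2\sqrt\kappa\log(1/\epsilon)/8$ passes, to leading order as $\epsilon\to0$ and then the condition number $\kappa\to\infty$. Overlapping buffers form a number-on-forehead communication problem, which we solve by combining repeated posterior resampling with optimal transport.
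\end{abstract}

\noindent{\bf KEYWORDS}: Buffered gradient descent, Caching, Communication cost, Lower bound, Random reshuffling

\section{Introduction}

When a dataset does not fit in memory, reading it can take longer than computing on it. A common remedy is to use the loaded data several times. \citet{choi} call this data echoing, and \citet{agarwal} analyze it for convex losses with fresh batches. \citet{qi} study a version for a finite sample, the buffered mini-batch gradient descent (BMGD) algorithm. In each iteration, BMGD divides the sample at random into $K$ buffers, moves them one at a time from the hard drive to the RAM, and runs several epochs of mini-batch gradient descent on each. Other systems never evict a cached observation \citep{mohan}. One could also slide a window along the data, or keep the observations with large residuals.

The analysis of \citet{qi} shows that BMGD approaches the global estimator if its learning rate is small enough. It leaves open the question that motivates the method. Given the size of the memory and the speed of the links, how accurate can an estimator be at a given time, and which data should be loaded to achieve this? An answer needs a lower bound that holds for all update rules and all loading schedules together.

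Existing results restrict one or the other. \citet{celentano} and \citet{montanari} show that approximate message passing is optimal among first-order methods. \citet{derezinski} and \citet{shamir} count the matrix-vector products needed to solve a linear system. A buffered algorithm, however, can do far more with a buffer than multiply it by a few vectors. \citet{manoel} allow exact Bayesian computation on each batch and obtain the exact error, for one pass over disjoint batches and procedures that carry forward only coordinatewise marginals. Lower bounds for arbitrary algorithms with limited memory are known for regression with fresh observations \citep{sharan,openaia,openaib}, and for learning parities from several passes in the same order \citep{lyu}.

Reshuffling and caching fall outside these results because they make the buffers overlap. If the buffers form a fixed partition, they remain independent given the parameter and everything that the algorithm has recorded. Communication lower bounds usually start from this fact. Overlap destroys it. A record written while two parts of the data were in memory can be decoded later, when only one of them is, to reveal something about the other. This is the number-on-forehead model of communication \citep{chandra}, in which bounds on the number of rounds are hard to prove \citep{viola}.

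The main contribution of this work is an exact solution for overlapping buffers in high-dimensional linear regression, with isotropic Gaussian predictors, coefficients and noise and a bounded number of passes. The buffer holds raw observations, and the remaining state may be as large as $p^{o(1)}$ copies of the parameter. This includes BMGD and its momentum and Adam variants in finite precision. First, for every schedule, the optimal error obeys a scalar recursion in which an observation enters only through the last time it was in memory (Theorem~\ref{thm1}). The schedule may depend on the data when the number of responses or the page size diverges. Second, one simple policy is optimal at all times for a GPU-CPU system (Theorem~\ref{thm2}). Under the same condition, no data-dependent rule for reading or evicting observations improves on it. Third, we find the exact convergence rate of this policy, and the best rates possible under fixed, reshuffled and resampled buffers (Theorem~\ref{thm3}).

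The lower bound uses several known ideas. Copying the input that one party cannot see is the method of \citet{babai} and, in entropy form, of \citet{zhang}. Spreading the cost of one message over many continuations of a protocol appears in \citet{viola}. Posterior replicas are used for one-pass regression in \citet{openaib}. Our addition is an explicit law for the copied system that survives every further round of copying, with a loss small enough to give exact constants.

Section 2 defines the class of algorithms and presents the optimal update. Section 3 states the theorems, and Section 4 evaluates the rates. Section 5 discusses what remains open. All proofs are in the Appendix.

\section{Methodology}

\subsection{The basic ideas}

While an observation is in memory, its loss is known exactly. After it leaves, an algorithm can retain the gradient of that loss at the current estimate, summed with those of other observations. It cannot afford to retain the Hessians, and replaces them by a multiple of the identity. The quality of this substitute depends on how good the estimate was when the observation left. If its squared error was $m$, the observation is worth $1/(\sigma^2+m)$, where $\sigma^2$ is the noise variance. Loading it again updates $m$ to the present error.

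This suggests that a schedule matters only through the ages of the observations, and that a good schedule keeps them all as young as possible. The difficulty is to prove that no other use of the state does better.

\subsection{Buffered algorithms}

The sample consists of $(X_i,Y_i)\in\mR^p\times\mR^d$ for $1\le i\le N$, with
\[
Y_i=\theta^\top X_i+\varepsilon_i,\qquad \theta\in\mR^{p\times d}.
\]
The case $d=1$ is ordinary linear regression. A large $d$ arises, for example, in fitting a linear layer with many outputs. Write $X\in\mR^{N\times p}$ and $Y\in\mR^{N\times d}$ for the data matrices, and $X_\mS$ for the rows of $X$ in a set $\mS$. The norm $\|\cdot\|$ is the Frobenius norm, and the error of an estimator $\check\theta$ is $\err(\check\theta)=\|\check\theta-\theta\|^2/d$.

A {\it schedule} is any sequence $\mS_1,\dots,\mS_T$ of subsets of $\{1,\dots,N\}$, called {\it buffers}. At load $t$, a {\it buffered algorithm} writes a message
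\[
M_t=f_t\big((X_i,Y_i)_{i\in\mS_t},\,M_1,\dots,M_{t-1}\big).
\]
Its output $\check\theta$ is a function of the last buffer and the messages. All these functions are arbitrary measurable maps, which may depend on the schedule and on a random seed independent of $(\theta,X,Y)$. The schedule itself may be selected using the seed and the entire sample, subject to assumption (A3) below.

Let $s_t(i)$ be the last $s\le t$ with $i\in\mS_s$, and $s_t(i)=0$ if there is none. Put $\psi(m)=1/(\sigma^2+m)$, $m_0=1$ and $\psi_0=0$. For $t\ge1$, define $m_t>0$ and $\psi_t=\psi(m_t)$ by
\begin{equation}\label{rec}
\frac1{m_t}=1+\frac1p\sum_{i=1}^N\psi_{s_t(i)} .
\end{equation}
With $v_t=|\mS_t|/p$ and $\Lambda_t=1+p^{-1}\sum_{i\notin\mS_t}\psi_{s_{t-1}(i)}$, this reads $m_t\{\Lambda_t+v_t\psi(m_t)\}=1$. The left side is strictly increasing in $m_t$, so the solution is unique.

\subsection{Age-corrected buffered descent}

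Start from $\wh\theta_0=0$. At load $t$, consider the loss
\begin{equation}\label{loss}
\mL_t(\vartheta)=\frac{\|\vartheta-\wh\theta_{t-1}\|^2}{m_{t-1}}+\frac1p\sum_{i\in\mS_t}\mL_{t,i}(\vartheta),
\end{equation}
where, with $s=s_{t-1}(i)$,
\[
\mL_{t,i}(\vartheta)=
\begin{cases}
\sigma^{-2}\|Y_i-\vartheta^\top X_i\|^2, & s=0,\\
\sigma^{-2}\|(\vartheta-\wh\theta_s)^\top X_i\|^2-\psi_s\|\vartheta-\wh\theta_s\|^2, & s\ge1.
\end{cases}
\]
The second case exchanges the substitute curvature of a returning observation for its true curvature. The quadratic part of $\mL_t$ is $\tr(\vartheta^\top H_t\vartheta)$, where
\[
H_t=\Lambda_tI_p+X_{\mS_t}^\top X_{\mS_t}/(p\sigma^2)\succeq I_p .
\]
Thus $\mL_t$ is strongly convex and can be minimized by gradient epochs on the buffer. The procedure is given in Algorithm~\ref{alg}. Each stored estimate takes $O(dp\log p)$ bits.

\begin{algorithm}[ht]
\caption{Age-corrected buffered descent}\label{alg}
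\begin{algorithmic}[1]
\REQUIRE Schedule $\mS_1,\dots,\mS_T$ and noise variance $\sigma^2$.
\FOR{$t=1,\dots,T$}
\STATE Load $\mS_t$ and compute $m_t$ from (\ref{rec}).
\STATE Compute the minimizer $\wt\theta_t$ of (\ref{loss}).
\STATE Obtain $\wh\theta_t$ by rounding each entry of $\wt\theta_t$ to the nearest multiple of $1/p$ in $[-p,p]$.
\ENDFOR
\ENSURE $\wh\theta_T$.
\end{algorithmic}
\end{algorithm}

The update is a form of expectation propagation \citep{minka} with isotropic factors, and is related to incremental surrogate methods \citep{mairal}. For one pass over disjoint buffers, (\ref{rec}) is the Gaussian case of the recursion of \citet{manoel}. Our concern is its optimality when the buffers overlap.

\section{Theoretical Results}

\subsection{The optimal error under a given schedule}

All limits are taken as $p\to\infty$. We use the following assumptions.
\begin{itemize}
\item[(A1)] ({\sc Gaussian Model}) The entries of $\theta$, $X_i$ and $\varepsilon_i$ are independent centered normal variables with variances $1/p$, $1$ and $\sigma^2$, respectively. Here $\sigma>0$ is fixed and known, and $N/p\to\delta\in(0,\infty)$.
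\item[(A2)] ({\sc Limited State}) The numbers $T$ and $r\ge1$ are fixed, and each observation belongs to at most $r$ buffers. Each message has at most $bdp$ bits, where $b\ge\log p$ and $db^r=o(p)$.
\item[(A3)] ({\sc Choice of Schedule}) Given the seed, the schedule is selected from a family of $e^{o(dp)}$ schedules, uniformly in the seed.
\end{itemize}
For $d=1$, assumption (A2) allows messages of $o(p^{1+1/r})$ bits. In BMGD, $r$ is the number of iterations, whatever the number of buffers. Assumption (A3) holds for every schedule that is independent of the data, including random reshuffling. Since there are only $2^{NT}$ schedules, it is no restriction at all when $d\to\infty$.

\begin{theorem}[Optimal Error]\label{thm1}
Assume (A1)--(A3), and let $m_T$ be computed from the selected schedule. For every $x>0$, the following hold.\\
(a) Algorithm~\ref{alg} satisfies $P\{|\err(\wh\theta_T)-m_T|\ge x\}\to0$.\\
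(b) The output $\check\theta$ of any buffered algorithm satisfies $P\{\err(\check\theta)\le m_T-x\}\to0$.\\
Moreover, $E\err(\wh\theta_T)=Em_T+o(1)$ and $E\err(\check\theta)\ge Em_T-o(1)$.
\end{theorem}

The proof is given in Appendix A. A message may be much longer than the parameter, so its length alone does not bound its usefulness. After each load, we therefore fix what the algorithm sees and draw $\ell\gg b$ copies of everything else. The message is then shared by $\ell$ regression problems, and its cost per problem is negligible. The next load is applied to all these problems together. We show that the resulting system stays close, in relative entropy per problem, to a law that depends on the past only through the estimates of Algorithm~\ref{alg}. An observation is shared by at most $\ell^r$ problems, whose error vectors must be nearly orthogonal in $\mR^p$. This explains the condition $db^r=o(p)$.

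To compare schedules, let $w(s,t)=|\mS_s\cup\dots\cup\mS_t|/p$. This is the normalized size of a working set in the sense of \citet{denning}.

\begin{coro}[Working Sets]\label{cor}
If two schedules satisfy $w(s,t)\le w'(s,t)$ for all $s\le t$, then $m_t\ge m_t'$ for all $t$. In particular, among all schedules with buffers of size $N/K$, a fixed partition visited cyclically minimizes every $m_t$.
\end{coro}

This is proved in Appendix B. Reshuffling may help a particular optimizer, but it never lowers the optimal error.

\subsection{The optimal schedule for a GPU-CPU system}

We now count transfers instead of loads, and include both links considered by \citet{qi}. Fix $0<\alpha\le\beta<\delta$ and $\rho>1$. The RAM holds at most $\beta p$ observations. The GPU holds at most $\alpha p$ of those in the RAM. Both start empty. The sample is divided into fixed pages of $n_0$ observations, where $n_0=1$ is allowed, and pages are moved and evicted whole. Time passes in ticks of length $n_0/p$. In any $j$ consecutive ticks, at most $j$ pages are read from the hard drive into the RAM, and at most $\lceil\rho j\rceil$ are sent from the RAM to the GPU. Evictions are free. One pass over the hard drive thus takes time $N/p$.

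A {\it GPU-CPU algorithm} has a state of $bdp$ bits. It updates this state, orders transfers and evictions, and forms its output by arbitrary measurable rules. These rules may use the clock, a random seed, the state, the names of the resident pages, and the observations on the GPU. The case $\alpha=\beta$ permits unlimited computation on the whole buffer.
\begin{itemize}
\item[(A4)] ({\sc System}) We have $b\le p^{o(1)}$, $n_0=o(p)$, and $d\le p^{1-c}$ for some $c>0$. Either the transfers and evictions do not depend on the data, or $dn_0\to\infty$.
\end{itemize}

During the $u$ time units before time $\tau$, the GPU can see at most $pW_\tau(u)+o(p)$ different observations, where
\[
W_\tau(u)=\min\{\alpha+\rho u,\ \beta+u,\ \tau,\ \delta\}.
\]
Write $W_\tau'$ for the derivative in $u$. Let $m^*(\tau)\in(0,1]$ solve
\begin{equation}\label{cont}
\frac1{m^*(\tau)}=1+W_\tau(0)\,\psi(m^*(\tau))+\int_0^\tau\psi(m^*(\tau-u))\,W_\tau'(u)\,du .
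\end{equation}
The solution exists and is unique by Lemma~\ref{limit}. Consider the condition
\begin{equation}\label{useful}
\beta-\alpha\le(\rho-1)(\delta-\beta).
\end{equation}
At equality, $\beta+u$ is a convex combination of $\alpha+\rho u$ and $\delta$, so a larger RAM does not change $W_\tau$. The following policy uses only as much RAM as (\ref{useful}) allows.

The {\it pin-and-replay policy} takes $\alpha'$ and $\beta'$ slightly below $\alpha$ and $\beta$. Once read, the first $\alpha'p$ observations stay on the GPU and the first $\beta'p$ stay in the RAM. The hard drive reads the sample once in order, and then cycles through the observations that are not pinned. Every page read goes directly to the GPU. The remaining bandwidth $\rho-1$ replays the pages pinned only in the RAM, always choosing the one sent least recently.

\begin{theorem}[Optimal Schedule]\label{thm2}
Assume (A1) and (A4), and fix $\tau>0$ and $x>0$.\\
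(a) The output $\check\theta$ of any GPU-CPU algorithm at time $\tau$ satisfies $P\{\err(\check\theta)\le m^*(\tau)-x\}\to0$.\\
(b) Algorithm~\ref{alg} can be run on the pin-and-replay policy, with a fixed number $T$ of updates and $b=O(\log p)$, so that at time $\tau$ we have $P\{\err(\wh\theta_T)\ge m^*(\tau)+x\}\to0$.
\end{theorem}

The proof is given in Appendix B. When $d\to\infty$, we may take $n_0=1$, and part (a) covers unrestricted random access. Importance sampling, prioritized replay and the retention of large residuals then cannot improve the leading term of the optimal error.

\subsection{Numerical convergence rates}

The global estimator under (A1) is the posterior mean $\ridge=(X^\top X+p\sigma^2I_p)^{-1}X^\top Y$. Its expected error tends to the positive root $m_\infty$ of $1/m=1+\delta\psi(m)$. For any estimator,
\[
E\|\check\theta-\ridge\|^2/d=E\err(\check\theta)-E\err(\ridge).
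\]
Hence $m_T-m_\infty$ and $m^*(\tau)-m_\infty$ are also the optimal numerical errors. Define
\begin{equation}\label{q}
q=\delta m_\infty^2\psi(m_\infty)^2=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,
\qquad
\kappa=\frac{(\sqrt\delta+1)^2+\sigma^2}{(\sqrt\delta-1)^2+\sigma^2}.
\end{equation}
For $\delta\ge1$, $\kappa$ is the limiting condition number of the ridge equations.

\begin{theorem}[Convergence Rates]\label{thm3}
Let $m(R)$ be the limiting optimal error after $R$ passes. In case (a) this is $m^*(R\delta)$. In cases (b)--(d) it is the limit of $m_{RK}$ for buffers of size $N/K$, with $K\ge2$ fixed. Then $R^{-1}\log\{m(R)-m_\infty\}\to-\lambda$ as $R\to\infty$, where $\lambda>0$ is determined as follows.
\begin{itemize}
\item[(a)] For the optimal schedule under (\ref{useful}), with $f=\beta/\delta$ and $g=(\beta-\alpha)/\delta$,
\[
\frac1q=f-g+\int_0^{1-f}e^{\lambda u}\,du+(\rho-1)\int_0^{g/(\rho-1)}e^{\lambda u}\,du .
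\]
\item[(b)] For a fixed partition visited cyclically, $q^{-1}=K^{-1}\sum_{j=0}^{K-1}e^{\lambda j/K}$.
\item[(c)] For an independent uniform partition in each pass, $e^{-\lambda}=\{1-(1-q)(1-q/K)^{-K}\}/q$.
\item[(d)] For independent uniform buffers, $e^{-\lambda}=\{(K-1)/(K-q)\}^K$.
\end{itemize}
\end{theorem}

The proof, together with the identity in (\ref{q}), is given in Appendix C. Case (c) is the schedule of BMGD. Expand (a) at $q=1$ and use $1-q\sim4/\sqrt\kappa$. The number of passes necessary and sufficient for numerical error $\epsilon$ is then
\begin{equation}\label{passes}
R\sim\frac18\Big\{(1-f)^2+\frac{g^2}{\rho-1}\Big\}\sqrt\kappa\,\log\frac1\epsilon .
\end{equation}
Here $f$, $g$ and $\rho$ are fixed, and the limits are taken in the order $p\to\infty$, $\epsilon\to0$, $\kappa\to\infty$. The first term is the cost of the hard drive, and the second is the cost of the link to the GPU.

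\section{Numerical illustration}

The numbers in this section are evaluations of Theorem~\ref{thm3} as $q\to1$, and involve no simulation. First let the whole buffer be available for computation, so that $g=0$ and $f=1/K$. Table~\ref{tab} compares the four schedules, each with its best algorithm. With half of the data in memory, the schedule of BMGD needs $8/3$ times the optimal number of passes. The cost of reshuffling remains for small buffers, where the ratio tends to $2/(e-1)$.

\begin{table}[ht]
\centering
\caption{Passes needed relative to the optimum, for $f=1/K$ and $q\to1$.}\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
Schedule & $\lim\lambda/(1-q)$ & $K=2$ & $K=5$ & $K=10$ & $K\to\infty$\\
\midrule
Pin and replay & $2/(1-f)^2$ & 1 & 1 & 1 & 1\\
Fixed partition & $2/(1-f)$ & 2 & 1.25 & 1.11 & 1\\
Reshuffled partition & $(1-f)^{-1/f}-1$ & 2.67 & 1.52 & 1.32 & 1.16\\
Independent buffers & $1/(1-f)$ & 4 & 2.50 & 2.22 & 2\\
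\bottomrule
\end{tabular}
\end{table}

Next let the GPU memory be small, so that $g\approx f$. Then $\rho$ plays the role of the number of epochs per buffer, and (\ref{passes}) measures the value of reuse. For $f=1/2$, the factor in braces is $0.50$, $0.31$ and $0.28$ at $\rho=2$, $5$ and $10$, with limit $0.25$. For $f=1/10$, it is $0.82$ at $\rho=2$, with limit $0.81$. For an optimal algorithm in this regime, heavy reuse pays only when the buffer holds a large part of the data.

\section{Concluding remarks}

We have determined the optimal error, update and loading policy for buffered training in high-dimensional Gaussian linear regression. Several questions remain open.

First, when $d$ is bounded, we do not cover schedules that select individual observations freely from the data. Such a choice carries order $p$ bits, which the proof cannot absorb. Second, we do not know whether the condition $db^r=o(p)$ is necessary. Exponents of a similar form limit the known number-on-forehead bounds for pointer jumping \citep{viola}. Third, the buffer holds raw observations. A memory of the same size could instead hold part of $X^\top X$ or a quantized copy of the sample, and our bounds do not apply to those designs. Finally, the proof uses the linear model. In logistic regression, the value of reloading an observation depends on its margin, so data-dependent caching may well be strictly better.

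\appendix
\section{Proof of Theorem \ref{thm1}}

Constants $C$ in this appendix depend only on $\sigma$, $\delta$ and $T$. By (\ref{rec}), $1\le\Lambda_t\le1/m_t\le C$.

\subsection{Preliminaries}

\begin{lemma}\label{good}
There are numbers $\eta_p\to0$ and events $\mG$ with $P(\mG)\to1$ on which $\|X\|_{\rm op}^2\le Cp$, $\|\theta\|^2\le Cd$ and $\|Y\|^2\le Cdp$, and on which, for every schedule and every $t$,
\begin{gather}
|p^{-1}\tr H_t^{-1}-m_t|\le\eta_p,\label{mp1}\\
|p^{-1}\log\det(m_tH_t)-v_t\log(1+m_t/\sigma^2)+v_tm_t\psi_t|\le\eta_p,\label{mp2}\\
\|\wh\theta_t\|^2\le Cd,\qquad\|\wh\theta_t-\wt\theta_t\|^2\le d/p.\label{round}
\end{gather}
\end{lemma}

\begin{proof}
The three norm bounds are standard Gaussian estimates. Let $H=\Lambda I_p+X_\mS^\top X_\mS/(p\sigma^2)$ for deterministic $\Lambda\ge1$ and $\mS$, with $|\mS|/p\to v$. By the law of \citet{mp}, $Ep^{-1}\tr H^{-1}$ tends to the positive root $m$ of $m\{\Lambda+v\psi(m)\}=1$. Integrating over $\Lambda$ gives
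\[
Ep^{-1}\log\det H\to-\log m+v\log(1+m/\sigma^2)+\Lambda m-1 .
\]
Indeed, the right side has derivative $m$ in $\Lambda$, and both sides differ from $\log\Lambda$ by $O(1/\Lambda)$. Note that $\Lambda m-1=-vm\psi(m)$. By compactness, both limits are uniform over bounded $\Lambda$ and $v$.

Both spectral statistics are $(C/p)$-Lipschitz functions of $X$ in the Frobenius norm, and $1$-Lipschitz in $\Lambda$. By Gaussian concentration, a deviation of $p^{-1/4}$ has probability at most $2\exp(-p^{3/2}/C)$. A union bound over the $2^N$ sets $\mS$ and a grid of mesh $1/p$ for $\Lambda$ proves (\ref{mp1}) and (\ref{mp2}).

Since $H_t\succeq I_p$, induction on $t$ in the normal equations of (\ref{loss}) bounds $\|\wt\theta_t\|/\sqrt d$ and $\|\wh\theta_t\|/\sqrt d$ by a fixed polynomial in $\|X\|_{\rm op}/\sqrt p$ and $\|Y\|/\sqrt{dp}$. As $d=o(p)$, no entry of $\wt\theta_t$ exceeds $p$ in absolute value on $\mG$ when $p$ is large. This gives (\ref{round}).
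\end{proof}

We use two facts about a Gaussian measure $\nu$ with nonsingular covariance at most $I/p$, and a measure $\mu$ with $\KL(\mu\|\nu)<\infty$. Let $(U,U')$ be a coupling of $\mu$ and $\nu$ that minimizes $E\|U-U'\|^2$. Then
\begin{gather}
E\|U-U'\|^2\le(2/p)\KL(\mu\|\nu),\label{tal}\\
\KL\big(\operatorname{Law}\{(1-\xi)U+\xi U'\}\,\|\,\nu\big)\le(1-\xi)\KL(\mu\|\nu),\qquad0\le\xi\le1.\label{mcc}
\end{gather}
These are the transport inequality of \citet{talagrand} and the displacement convexity of \citet{mccann}. Optimal couplings can be chosen measurably in a parameter \citep[Corollary 5.22]{villani}, so both facts apply to conditional laws. We write $\KL(U\mid V\,\|\,Q)$ for the expected divergence of the law of $U$ given $V$ from the corresponding conditional law under $Q$.

Finally, let $Z$ be a $p\times k$ matrix with $k\le p$ and singular values $z_1,\dots,z_k$. For $m>0$, put
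\begin{align}
\operatorname{dist}_m(Z)&=\Big\{\sum_{l=1}^k(z_l-\sqrt m)^2\Big\}^{1/2},\notag\\
\Delta_m(Z)&=k\log(1+m/\sigma^2)+\psi(m)(\|Z\|^2-km)-\log\det(I_k+Z^\top Z/\sigma^2).\label{gap}
\end{align}
The function $\operatorname{dist}_m$ is the distance to the set $\{Z:Z^\top Z=mI_k\}$, so it is $1$-Lipschitz. Moreover,
\begin{equation}\label{gapbound}
0\le\Delta_m(Z)\le\frac2{\sigma^2}\operatorname{dist}_m(Z)^2,
\qquad
\operatorname{dist}_m(Z)^2\le\frac{\|Z^\top Z-mI_k\|^2}m .
\end{equation}
To see the first claim, write $\Delta_m(Z)=\sum_l\varphi(z_l)$. The function $\varphi$ is nonnegative by concavity of the logarithm, vanishes at $\sqrt m$, and has $\varphi''\le4/\sigma^2$. The second claim follows from $|z-\sqrt m|\le|z^2-m|/\sqrt m$.

\subsection{The copied system}

We first prove a statement about fixed schedules that is stable under conditioning on rare events.

\begin{prop}\label{main}
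Assume (A1) and (A2). Along any sequence $p\to\infty$, fix a deterministic schedule, a deterministic buffered algorithm, and an event $\mE\subset\mG$ determined by $(\theta,X,Y)$ with $P(\mE)\ge e^{-o(dp)}$. Then
\[
E\{\err(\wh\theta_T)\mid\mE\}=m_T+o(1),\qquad E\{\err(\check\theta)\mid\mE\}\ge m_T-o(1).
\]
\end{prop}

Call a value of $(\theta,X,Y)$ an {\it instance}. Its {\it record} at time $t$ is $(M_s,\wh\theta_s)_{s\le t}$, where Algorithm~\ref{alg} is run alongside the given algorithm. The $t$-th entry of the record is a function of the $t$-th buffer and the earlier entries. It takes at most $e^{Cbdp}$ values. The {\it type} of observation $i$ is $a=\{t:i\in\mS_t\}$. There are at most $2^T$ types, each with $|a|\le r$. Let $n_a$ be the number of observations of type $a$, and let $s_t(a)$ be their common value of $s_t(i)$.

By (A2), we can choose integers $\ell$ with
\begin{equation}\label{ell}
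b=o(\ell),\qquad d\ell^r=o(p).
\end{equation}
The system at level $t$ consists of $\ell^t$ instances, indexed by $j\in\{1,\dots,\ell\}^t$. Level $0$ is one instance with law $P(\cdot\mid\mE)$. Given the system at level $t-1$, let $\mC_t$ consist of the data in $\mS_t$ and the records at time $t-1$, for all its instances. Level $t$ consists of $\ell$ copies of the whole system at level $t-1$, drawn independently from its conditional law given $\mC_t$. The coordinate $j_t$ labels the copy.

Every instance at every level has law $P(\cdot\mid\mE)$. In particular, it satisfies Lemma~\ref{good}. The records at time $t$ are determined by $\mC_t$, so they do not depend on $j_t$. The data of type $a$ do not depend on any coordinate $j_s$ with $s\in a$.

At level $t$, an {\it $a$-group} $J$ is a set of indices obtained by fixing all coordinates outside $a$. It has at most $\ell^r$ members, which share one block $(X_{a,J},Y_{a,J})$ of type-$a$ data. The system is therefore described by $\Theta=(\theta^j)_j$ and the collection $D$ of these blocks, with one block for each pair $(a,J)$. Let $\Pi_t$ be the collection of all records at time $t$. Let $\gamma$ denote the standard Gaussian measure on any collection of blocks. If $s=s_t(a)\ge1$, define the $p\times d|J|$ matrix
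\[
Z_{a,J}=\big(\theta^j-\wh\theta^j_s\big)_{j\in J}.
\]

Given $\Pi_t$, we define a reference probability law $Q_t$ for $(\Theta,D)$. The entries of all the matrices $\theta^j-\wh\theta^j_t$ are independent $N(0,m_t/p)$. Given $\Theta$, the blocks are independent. If $s_t(a)=0$, then $J=\{j\}$ and the block follows the regression model with parameter $\theta^j$. Otherwise its density with respect to $\gamma$ is
\begin{equation}\label{tilt}
q_{a,J}=\det\Big(I+\frac{Z_{a,J}^\top Z_{a,J}}{\sigma^2}\Big)^{n_a/2}
\exp\Big(-\frac{\|X_{a,J}Z_{a,J}\|^2}{2\sigma^2}\Big).
\end{equation}
This integrates to one by the Gaussian integral for each row. We prove by induction that the actual system at level $t$ satisfies
\begin{gather}
\KL(\Theta,D\mid\Pi_t\,\|\,Q_t)=o(\ell^tdp),\tag{I1}\\
\sum_JE\operatorname{dist}_{m_s}(Z_{a,J})^2=o(\ell^td)\quad\text{for each type $a$ with $s=s_t(a)\ge1$}.\tag{I2}
\end{gather}
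At level $0$, we have $Q_0=P$, the divergence equals $-\log P(\mE)$, and (I2) is vacuous.

\subsection{Proof of Proposition \ref{main}}

Assume (I1) and (I2) at level $t-1$, and put $L=\ell^{t-1}$. Split the blocks at that level into $\Din$, whose types contain $t$, and the rest, $\Dout$. Thus $\mC_t=(\Din,\Pi_{t-1})$.

\medskip\noindent{\it Step 1: the cost of the visible data.}
The chain rule and (I1) give
\begin{align}
\KL(\Theta,\Din\mid\Pi_{t-1}\,\|\,Q_{t-1})&=o(Ldp),\label{in}\\
\KL(\Dout\mid\Theta,\mC_t\,\|\,Q_{t-1})&=o(Ldp).\label{out}
\end{align}
The reference log-density of a block is at most $n_a\|Z_{a,J}\|^2/(2\sigma^2)$ if it has been loaded before. Otherwise it is at most $\|Y_{a,J}\|^2/2+n_ad|\log\sigma|$. By Lemma~\ref{good}, these bounds sum to at most $CLdp$. Convexity of the divergence and (\ref{in}) now yield
\[
\KL(\Din\mid\Pi_{t-1}\,\|\,\gamma)\le\KL(\Din\mid\Theta,\Pi_{t-1}\,\|\,\gamma)\le CLdp .
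\]
Conditioning on the $L$ new record entries increases the left side by at most their entropy. By (\ref{ell}),
\begin{equation}\label{cost}
\KL(\Din\mid\Pi_t\,\|\,\gamma)\le CLbdp=o(\ell Ldp).
\end{equation}

\medskip\noindent{\it Step 2: the posterior.}
Given $\mC_t$, let $\nu$ be the Gaussian law of $\Theta$ with density proportional to $\exp\{-(p/2)\sum_j\mL_t^j(\theta^j)\}$. Under $\nu$, all columns of all the matrices $\theta^j-\wt\theta_t^j$ are independent, and those of instance $j$ have law $N(0,(pH_t^j)^{-1})$. Put
\[
G(\Theta)=\sum_{a\ni t:\ s=s_{t-1}(a)\ge1}\frac{n_a}2\sum_J\Delta_{m_s}(Z_{a,J})\ge0 .
\]
Substitute (\ref{gap}) into (\ref{tilt}) and compare with (\ref{loss}). The density of $(\Theta,\Din)$ under $Q_{t-1}$, with respect to Lebesgue measure times $\gamma$, takes the form
\[
z(\mC_t)\,\nu(\Theta)\,e^{-G(\Theta)} .
\]
For each $p$, the quantities $\log z(\mC_t)$ and $G(\Theta)$ are bounded in the actual system, by Lemma~\ref{good}. Hence $A=\KL(\Din\mid\Pi_{t-1}\,\|\,\gamma)-E\log z(\mC_t)$ is finite. For any random $\Theta^\circ$ defined jointly with $\mC_t$,
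\begin{equation}\label{var}
0\le\KL(\Theta^\circ,\Din\mid\Pi_{t-1}\,\|\,Q_{t-1})=A+\KL(\Theta^\circ\mid\mC_t\,\|\,\nu)+EG(\Theta^\circ).
\end{equation}
Let $\mK=\KL(\Theta\mid\mC_t\,\|\,\nu)$. Taking $\Theta^\circ=\Theta$ and using (\ref{in}), we find that $\mK$ is finite and $A+\mK\le o(Ldp)$.

Given $\mC_t$, couple $\Theta$ optimally with $\Theta'\sim\nu$, and put $\Theta_\xi=(1-\xi)\Theta+\xi\Theta'$. By (\ref{gapbound}), the Lipschitz property of $\operatorname{dist}_m$, (I2) and (\ref{tal}),
\[
EG(\Theta_\xi)\le o(Ldp)+Cp\,\xi^2E\|\Theta-\Theta'\|^2\le o(Ldp)+C_1\xi^2\mK,
\]
where $C_1\ge1$ is a constant. Apply (\ref{var}) to $\Theta_\xi$ and use (\ref{mcc}). This gives
\[
0\le A+(1-\xi)\mK+C_1\xi^2\mK+o(Ldp)\le o(Ldp)-(\xi-C_1\xi^2)\mK .
\]
With $\xi=1/(2C_1)$, we conclude that
\begin{equation}\label{post}
\mK=o(Ldp),\qquad E\|\Theta-\Theta'\|^2=o(Ld).
\end{equation}

\medskip\noindent{\it Step 3: proof of (I2) at level $t$.}
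If $t\notin a$, the new $a$-groups are copies of the old ones, and (I2) is inherited. If $t\in a$, each new $a$-group $J$ is the product of an old one with $\{1,\dots,\ell\}$.

Include $\Theta'$ in the conditionally independent copying, and set $Z'_{a,J}=(\theta'^j-\wt\theta_t^j)_{j\in J}$. Given $\mC_t$, its $k=d|J|$ columns are independent centered Gaussian vectors. Their covariances are at most $I_p/p$, with traces within $\eta_p$ of $m_t$ by (\ref{mp1}). Treating the diagonal and off-diagonal entries separately,
\[
E\|Z_{a,J}'^\top Z'_{a,J}-m_tI_k\|^2\le k(\eta_p^2+2/p)+k^2/p=o(k),
\]
because $k\le d\ell^r=o(p)$. Also, $\sum_JE\|Z_{a,J}-Z'_{a,J}\|^2=o(\ell Ld)$ by (\ref{post}) and (\ref{round}). Thus (I2) follows from (\ref{gapbound}) and the Lipschitz property.

\medskip\noindent{\it Step 4: proof of (I1) at level $t$.}
Given $\Pi_t$, the new system is generated by drawing $\Din$ and then $\ell$ independent copies of $(\Theta,\Dout)$. For a type not containing $t$, the conditional law of a block under $Q_t$ is the same as under $Q_{t-1}$. The chain rule therefore gives
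\begin{equation}\label{four}
\KL(\Theta,D\mid\Pi_t\,\|\,Q_t)
=\KL(\Din\mid\Pi_t\,\|\,\gamma)+\ell\mK_{\rm out}+\ell\mK+E\Gamma,
\end{equation}
where $\mK_{\rm out}$ is the divergence in (\ref{out}) and
\[
\Gamma=\sum_j\log\frac{\nu_j(\theta^j)}{\phi_j(\theta^j)}-\sum_{a\ni t}\sum_J\log q_{a,J}.
\]
The sums now run over level $t$. The densities $\nu_j$ and $\phi_j$ are those of $\theta^j$ under $\nu$ and $Q_t$, respectively. The first three terms in (\ref{four}) are $o(\ell Ldp)$ by (\ref{cost}), (\ref{out}) and (\ref{post}).

To evaluate $\Gamma$, write $e_j=\theta^j-\wh\theta_t^j$ and $\wt e_j=\theta^j-\wt\theta_t^j$. Then
\[
\log\frac{\nu_j(\theta^j)}{\phi_j(\theta^j)}
=\frac d2\log\det(m_tH_t^j)-\frac p2\tr(\wt e_j^\top H_t^j\wt e_j)+\frac p{2m_t}\|e_j\|^2 .
\]
Substitute (\ref{gap}) into $\log q_{a,J}$ and use $1/m_t-v_t\psi_t=\Lambda_t$. We obtain the identity
\begin{align*}
\Gamma={}&\sum_{a\ni t}\frac{n_a}2\sum_J\Delta_{m_t}(Z_{a,J})
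+\frac p2\sum_j\big\{\tr(e_j^\top H_t^je_j)-\tr(\wt e_j^\top H_t^j\wt e_j)\big\}\\
&+\frac{dp}2\sum_j\big\{p^{-1}\log\det(m_tH_t^j)-v_t\log(1+m_t/\sigma^2)+v_tm_t\psi_t\big\}.
\end{align*}
The first sum has expectation $o(\ell Ldp)$ by Step 3 and (\ref{gapbound}). Each difference in the second sum is $O(d/\sqrt p)$ by Lemma~\ref{good}. Each term in the last sum is at most $\eta_p$ by (\ref{mp2}). This proves (I1) and completes the induction.

\medskip\noindent{\it Step 5: the errors.}
Apply Step 2 with $t=T$. For any estimator $\check\theta$ that is a function of the last buffer and the record, $\check\theta^j$ is determined by $\mC_T$. By (\ref{mp1}) and the equality of the laws of all instances,
\[
\frac1{Ld}\sum_jE\|\check\theta^j-\theta'^j\|^2=m_T+E\big(\|\check\theta-\wt\theta_T\|^2/d\mid\mE\big)+O(\eta_p).
\]
By (\ref{post}) and Minkowski's inequality, replacing $\theta'^j$ by $\theta^j$ changes the square root of the left side by $o(1)$. This proves the lower bound in the proposition. For $\check\theta=\wh\theta_T$, the middle term is at most $1/p$, which proves the equality. \qed

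\subsection{Completion of the proof}

Suppose that part (b) fails. Along a subsequence, the event $\mG\cap\{\err(\check\theta)\le m_T-x\}$ has probability bounded away from zero. Fix a value of the seed for which this remains true. By (A3), some one schedule is selected on a part $\mE$ of this event with $P(\mE)\ge e^{-o(dp)}$. Apply Proposition~\ref{main} to this schedule and the maps that the algorithm uses for it. On $\mE$ their output has error at most $m_T-x$, which is a contradiction. The same argument, applied to each sign of the deviation of $\err(\wh\theta_T)$, proves part (a).

The lower bound in expectation follows because $0\le m_T\le1$. The polynomial bound in the proof of Lemma~\ref{good} makes $\err(\wh\theta_T)$ uniformly integrable, which gives the remaining claim. \qed

\section{Proofs of Corollary \ref{cor} and Theorem \ref{thm2}}

Let $w(s,t)$, $1\le s\le t\le T$, be any nonnegative array that is nonincreasing in $s$, and set $w(t+1,t)=0$. It defines a sequence $m_t$ by
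\begin{equation}\label{abel}
\frac1{m_t}=1+\sum_{s=1}^t\{w(s,t)-w(s+1,t)\}\psi_s=1+\sum_{s=1}^tw(s,t)(\psi_s-\psi_{s-1}).
\end{equation}
For the working sets of a schedule, this is (\ref{rec}).

\begin{lemma}\label{comp}
For a schedule, $m_t$ is nonincreasing in $t$. Let $w$ be its array, and let $w'$ be any array as above. If $w\le w'$, then $m_t\ge m_t'$ for all $t$. If $w\ge w'$, then $m_t\le m_t'$ for all $t$.
\end{lemma}

\begin{proof}
If $\psi_0\le\dots\le\psi_{t-1}$, then $\Lambda_t+v_t\psi(m_{t-1})\ge1/m_{t-1}$, and so $m_t\le m_{t-1}$. This proves the first claim by induction.

Suppose that $w\le w'$ and that $\psi_s\le\psi_s'$ for $s<t$. In the last expression of (\ref{abel}), the increments are nonnegative, so replacing $w$ by $w'$ does not decrease it. Returning to the first expression, we get
\[
\frac1{m_t}\le1+\sum_{s<t}\{w'(s,t)-w'(s+1,t)\}\psi_s'+w'(t,t)\psi(m_t).
\]
Since $m\psi(m)$ is increasing, this forces $m_t\ge m_t'$. For $w\ge w'$, reverse each inequality.
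\end{proof}

Corollary~\ref{cor} follows, because a cyclic partition has $pw(s,t)=\min\{(t-s+1)N/K,N\}$, the largest possible value.

\begin{lemma}\label{limit}
Equation (\ref{cont}) has a unique measurable solution with values in $(0,1]$, and it is locally Lipschitz. Let $h=\tau/T$ and $0\le\eta\le1$. If a schedule satisfies $w(s,t)\le W_{th}((t-s)h)+\eta$ for all $s\le t$, then
\[
m_t\ge m^*(th)-C'(h+\eta)\quad\text{for all }t\le T.
\]
If instead $w(s,t)\ge W_{th}((t-s)h)-\eta$ for all $s\le t$, then $m_t\le m^*(th)+C'(h+\eta)$. The constant $C'$ does not depend on $T$, $\eta$ or $p$.
\end{lemma}

\begin{proof}
Let $\Phi(\Lambda,v)=\psi(m)$, where $m\{\Lambda+v\psi(m)\}=1$. For $\Lambda\ge1$ and $v\ge0$, this function lies in $[1/(\sigma^2+1),1/\sigma^2]$ and is locally Lipschitz. With $F(\tau)=\psi(m^*(\tau))$, equation (\ref{cont}) becomes
\[
F(\tau)=\Phi\Big(1+\int_0^\tau F(u)W_\tau'(\tau-u)\,du,\ W_\tau(0)\Big).
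\]
The kernel is bounded by $\rho$, so Picard iteration gives a unique solution. The kernel is piecewise constant, with boundedly many breakpoints that are Lipschitz in $\tau$. Hence $F$ is locally Lipschitz.

Apply Lemma~\ref{comp} with $w^\pm(s,t)=\max\{W_{th}((t-s)h)\pm\eta,0\}$. For $s<t$, the weight $w^\pm(s,t)-w^\pm(s+1,t)$ lies in $[0,\rho h]$. These weights differ from the integrals of $W_{th}'(th-u)$ over $[sh,(s+1)h]$ by at most $\eta$ in total. Also, $|w^\pm(t,t)-W_{th}(0)|\le\eta$. Therefore
\[
|\psi_t^\pm-F(th)|\le C'(h+\eta)+C'h\sum_{1\le s<t}|\psi_s^\pm-F(sh)|.
\]
The discrete Gronwall inequality and $m=1/\psi-\sigma^2$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(a)]
Fix $T$, and divide the ticks into $T$ periods of length $h+o(1)$, where $h=\tau/T$. Let $\mS_t$ contain the observations that are on the GPU at some time in period $t$. Let $M_t$ consist of the state and the names of the resident pages at the end of that period.

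For a fixed schedule, compute $M_t$ by running the machine from $M_{t-1}$ with the data in $\mS_t$. Write a default message if it tries to send any other observation to the GPU. This defines a buffered algorithm, which reproduces the machine when the realized schedule is selected. Its messages have $bdp+O(p\log p)$ bits, so (A4) implies (A2) with $r=T$. The schedule is either determined by the seed or is one of at most $2^{TN/n_0}=e^{o(dp)}$ possibilities. Thus (A3) holds.

The capacities and bandwidths give, on every run,
\begin{align*}
w(s,t)&\le\min\{\alpha+\rho(t-s+1)h,\ \beta+(t-s+1)h,\ th,\ \delta\}+o(1)\\
&\le W_{th}((t-s)h)+2\rho h
\end{align*}
for large $p$. By Lemma~\ref{limit}, $m_T\ge m^*(\tau)-x/2$ if $T$ was chosen large enough. Theorem~\ref{thm1}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(b)]
We may assume (\ref{useful}). Take $\eta=2\rho h$, $\alpha'=\alpha-\eta$ and $\beta'=\beta-\eta$, with $T$ large enough that $\eta<\min(\alpha,1)$. Keep each transferred page until the end of its period. At that moment the GPU holds its pinned observations and all those sent during the period. Call this set $\mS_t$, and perform the $t$-th update of Algorithm~\ref{alg} on it. The slack $\eta$ ensures that both capacities are respected.

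Consider a time window of length $u$ that ends at time $\tau'$. Call an observation {\it seen} if it is pinned on the GPU by time $\tau'$ or is sent to the GPU during the window. We claim that, up to $o(p)$, at least
\begin{equation}\label{seen}
p\min\{\alpha'+\rho u,\ \beta'+u,\ \tau',\ \delta\}
\end{equation}
observations are seen. If the window starts before time $\alpha'$, every observation read so far is seen, and the claim holds. Otherwise, let $\mathcal R$ be the set of pages read by time $\tau'$ that are pinned only in the RAM. There are two cases.

Suppose that all of $\mathcal R$ is seen. If the window starts before time $\beta'$, then again every observation read so far is seen. If it starts later, the count is $p\{\beta'+\min(u,\delta-\beta')\}$.

Suppose that some page of $\mathcal R$ is not seen. Then no page of $\mathcal R$ is sent twice in the window, since replay chooses the page sent least recently and new pages are sent on arrival. No unpinned page is sent twice either. That would require a full cycle of the hard drive, of length $\delta-\beta'$, during which the replay would cover $\mathcal R$ by (\ref{useful}). All transfers are thus distinct, and the count is $p(\alpha'+\rho u)$.

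This proves (\ref{seen}). Hence $w(s,t)\ge W_{th}((t-s)h)-\eta-o(1)$. Lemma~\ref{limit} gives $m_T\le m^*(\tau)+x/2$ for large fixed $T$ and all large $p$, and Theorem~\ref{thm1}(a) applies.
\end{proof}

\section{Proof of Theorem \ref{thm3}}

Write $\psi_\infty=\psi(m_\infty)$ and $z=\sqrt\delta\,m_\infty\psi_\infty$. The equation for $m_\infty$ gives $m_\infty=1-\sqrt\delta z$, and the definition of $\psi$ gives $m_\infty=\sigma^2z/(\sqrt\delta-z)$. Therefore $z+1/z=(1+\delta+\sigma^2)/\sqrt\delta$, so that $\kappa=\{(1+z)/(1-z)\}^2$. Since $z^2<\delta m_\infty\psi_\infty=1-m_\infty<1$, this proves (\ref{q}).

For the random schedules, the proportions of the types converge in probability by the law of large numbers, and $m_t$ is continuous in these proportions. We work with the limiting recursion. Put $y_t=\psi_\infty-\psi_t$, so that $y_t=\psi_\infty\psi_t(m_t-m_\infty)$ for $t\ge1$. Let $A_t$ be the average of $y_{s_t(i)}$ over the observations. Subtracting (\ref{rec}) from the equation for $m_\infty$ gives exactly
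\begin{equation}\label{lin}
y_t=q_tA_t,\qquad 0<q_t=\delta\,m_\infty\psi_\infty\,m_t\psi_t\le1-m_\infty .
\end{equation}
The same identity holds for (\ref{cont}). There the average is taken over the age distribution $dW_\tau/\delta$, including its atom at zero, and unread observations contribute $y_0=\psi_\infty$.

In all four cases, $A_t$ gives positive weight to the past. Moving the current term to the left of (\ref{lin}) shows that $y$ stays positive. It is nonincreasing by Lemma~\ref{comp} and, in case (a), by passage to the limit along the schedules of Theorem~\ref{thm2}(b). The weight of any bounded initial period tends to zero. The limit of $y$ is therefore at most $1-m_\infty$ times itself, and so equals zero. It follows that $q_t\downarrow q$.

Solutions of (\ref{lin}) are increasing in the coefficients $q_t$ and in the initial values. For any $q'\in(q,1)$, $y$ is thus eventually bounded below and above by positive multiples of the geometric solutions, found next, with constant coefficients $q$ and $q'$. Their rates are continuous in the coefficient, so it suffices to take $q_t=q$.

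In case (a), measure time in passes. After the first pass, the age distribution has an atom $f-g$ at zero, density $1$ on $[0,1-f]$, and a further density $\rho-1$ on $[0,g/(\rho-1)]$. In case (b), it is uniform on $\{0,1/K,\dots,(K-1)/K\}$. Substituting $y=e^{-\lambda R}$ gives the stated equations. Each has one positive root, since its right side increases from $1$ to infinity.

In case (c), let $\bar y$ be the mean of $y$ over the loads of the previous pass, and let $y^{(k)}$ be its value at load $k$ of the current pass. The two partitions are independent, so
\[
y^{(k)}=\frac qK\Big\{\sum_{j\le k}y^{(j)}+(K-k)\bar y\Big\}.
\]
The solution is $\bar y-y^{(k)}=(1-q)(1-q/K)^{-k}\bar y$. The mean over the current pass equals $y^{(K)}/q$, which gives the stated factor.

In case (d), $A_t=(1-1/K)A_{t-1}+y_t/K$ and $y_t=qA_t$. Hence $A_t=A_{t-1}(K-1)/(K-q)$, and a pass consists of $K$ loads. \qed

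\end{document}
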